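# A Short Proof That Abstraction Refining Is Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo tree search (MCTS) estimates values by averaging simulations through a growing look-ahead tree. Abstraction refining, due to Sokota, Ho, Ahmad and Kolter, adapts MCTS to stochastic environments by merging sampled states with nearby states already in the tree. Its authors proved that it converges almost surely for policy evaluation in finite Markov reward processes, using four lemmas and an induction over depth. In this work, we give a direct proof that needs neither. We couple the search with independent rollouts and observe that the two disagree on only a bounded number of iterations. Consistency then follows from the strong law of large numbers. The same comparison covers the discounted case and gives a finite-sample error bound.

## 1 Introduction

An agent with access to a simulator can assess its situation by searching over possible futures. MCTS [5] organizes this search as a tree that grows one node at a time. When transitions have many possible outcomes, however, the search seldom meets the same successor twice, and the tree stays shallow.

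Abstraction refining [10] addresses this problem by letting each child absorb samples that fall within some radius of it. The radius shrinks as the child accumulates visits. Because absorbing a sample distorts the dynamics, it takes an argument to show that the resulting estimates are correct in the limit.

Sokota et al. give such an argument for finite Markov reward processes [10, Proposition 1], and theirs is the only one we know of. It treats the tree one level at a time. The second Borel–Cantelli lemma shows that each successor eventually has its own node with a small radius. The strong law, applied from that random time onward, identifies the visit frequencies. Two more lemmas show that visit counts diverge and that convergence survives reindexing. A backward induction then combines the limits.

We instead treat whole trajectories. *An iteration that is not among the first few visits to any node is an ordinary rollout, and there are only finitely many nodes.* We therefore never need to know when a particular node becomes accurate, or to pass limits from children to parents.

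Our main contribution is the resulting proof, whose only external ingredient is the strong law for independent, identically distributed (i.i.d.) variables. We also write out the discounted extension, which is sketched in [10, Corollary 1], and obtain a convergence rate for finite horizons.

## 2 Background

A finite Markov reward process (MRP) consists of a finite state space $\mathcal S$, transition distributions $\mathcal T(\cdot\mid s)$, a reward function $\mathcal R:\mathcal S\to\mathbb R$, a horizon $h$ and a discount factor $\gamma\in[0,1]$. We allow $h=\infty$ when $\gamma<1$. The value of state $s$ at time $d<h$ is

$$
v_d(s)=\mathbb E\Big[\sum_{t=d}^{h-1}\gamma^{t-d}\,\mathcal R(S_t)\;\Big|\;S_d=s\Big].
$$

We use the strong law in the following form: the averages of a bounded i.i.d. sequence converge almost surely to its mean.

### 2.1 Monte Carlo Tree Search

The tree initially consists of a root with state $s_0$. We identify a node of depth $d$ with the sequence of states $u=(s_0,\dots,s_d)$ leading to it. For policy evaluation, an iteration proceeds as follows.

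**Selection and Expansion** The iteration descends from the root using Algorithm 1 below. It stops when it creates a node or reaches depth $h-1$. Write $s_0,\dots,s_\ell$ for the states on its path.

**Evaluation** If the last node is new, the evaluation function assigns it a number $e$. Otherwise, $\ell=h-1$ and $e=\mathcal R(s_\ell)$. Evaluations may be random and inaccurate. We assume only that rewards and evaluations are bounded in absolute value by a constant $M$.

**Backpropagation** Each node on the path, including a new one, gains one visit. The node at depth $d$ receives the *backup*

$$
\sum_{t=d}^{\ell-1}\gamma^{t-d}\,\mathcal R(s_t)+\gamma^{\ell-d}e .
$$

After $n$ iterations, let $N_n(u)$ be the number of visits to $u$ and $W_n(u)$ the sum of its backups. Both are zero before $u$ is created. The *assessment* of $u$ is $V_n(u)=W_n(u)/N_n(u)$. All backups, and all returns of the MRP, are bounded in absolute value by $B=M\sum_{t<h}\gamma^t$.

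### 2.2 Abstraction Refining

Abstraction refining takes a metric $\rho$ on $\mathcal S$ and positive radii $\epsilon_k\to0$. Distances to a node are measured to its last state.

> **Algorithm 1** One step of abstraction refining [10], from a node with state $s$
>
> 1. Sample $s'\sim\mathcal T(\cdot\mid s)$.
> 2. If the node has children, let $c$ be one nearest to $s'$, and let $k$ be the number of previous visits to $c$. If $\rho(s',c)<\epsilon_k$, move to $c$.
> 3. If no move was made, create a child with state $s'$ and move to it.

Since the radii are positive, siblings have distinct states, so a sequence of states does identify at most one node. Call $u=(s_0,\dots,s_d)$, with $d<h$, *reachable* if

$$
p(u)=\prod_{t<d}\mathcal T(s_{t+1}\mid s_t)>0 .
$$

Only reachable sequences can become nodes.

## 3 Comparing Search With Rollouts

To compare the search with plain Monte Carlo, we run both on the same random draws. Take independent variables

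$$
F_{i,t}(s)\sim\mathcal T(\cdot\mid s),\qquad i\ge1,\quad t\ge0,\quad s\in\mathcal S .
$$

When iteration $i$ samples a successor of $s$ at depth $t$, give it $F_{i,t}(s)$. This leaves the law of the search unchanged, because each request is determined by the past of the search and reads a variable that has not been read before.

Define the $i$th *rollout* by

$$
X^i_0=s_0,\qquad X^i_{t+1}=F_{i,t}(X^i_t).
$$

The rollouts $X^1,X^2,\dots$ are i.i.d. trajectories of the MRP.

### 3.1 Consistency

The case $\gamma=1$ of the following statement is Proposition 1 of [10]. We state it for every node, so that it covers both a state used as the root and a state met inside the tree.

**Proposition 1.** *Run abstraction refining from any state $s_0$ of a finite MRP with finite horizon $h$, bounded rewards and bounded evaluations. For every reachable $u=(s_0,\dots,s_d)$, almost surely, $u$ is eventually in the tree and $V_n(u)\to v_d(s_d)$.*

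*Proof.* Since $\mathcal S$ is finite and $\epsilon_k\to0$, there is an $m\ge1$ such that, for $k\ge m$, the inequality $\rho(s,s')<\epsilon_k$ forces $s=s'$. Call an iteration *early* if it is among the first $m$ visits to some node. The tree never has more than $K=\sum_{t<h}|\mathcal S|^t$ nodes, so at most $mK$ iterations are early.

If iteration $i$ is not early, every node on its path has at least $m$ previous visits. It therefore creates no node and runs to depth $h-1$. By the choice of $m$, each of its steps moves to exactly the sampled state. Its path is thus $X^i$, and its backups are the returns along $X^i$.

Let $I_i$ be the indicator that $X^i$ begins with $u$, and let $G_i=\sum_{t=d}^{h-1}\gamma^{t-d}\mathcal R(X^i_t)$. Since backups and returns are bounded, we have shown that

$$
N_n(u)=\sum_{i=1}^n I_i+O(1),\qquad W_n(u)=\sum_{i=1}^n I_iG_i+O(1). \tag{1}
$$

The pairs $(I_i,I_iG_i)$ are bounded and i.i.d., and by the Markov property their mean is $\big(p(u),\,p(u)v_d(s_d)\big)$. By the strong law, $N_n(u)/n\to p(u)>0$ and $W_n(u)/n\to p(u)v_d(s_d)$ almost surely. Hence $u$ is eventually in the tree, and the ratio $V_n(u)$ tends to $v_d(s_d)$. $\square$

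With an infinite horizon, we apply the same count to the top of the tree.

**Corollary 1.** *The conclusion of Proposition 1 also holds when $h=\infty$ and $\gamma\in[0,1)$.*

*Proof.* Define $m$, $I_i$ and $G_i$ as above, and fix an integer $H>d$. At most $m\sum_{t<H}|\mathcal S|^t$ iterations are among the first $m$ visits to a node of depth less than $H$. Any other iteration $i$ follows $X^i$ through depth $H-1$ and stops at depth $H$ or greater. It therefore visits $u$ exactly when $I_i=1$. In that case, its backup to $u$ shares the terms $t=d,\dots,H-1$ with $G_i$, and the remaining terms of each total at most $B\gamma^{H-d}$ in absolute value.

Thus the first equation of (1) still holds, and

$$
\limsup_{n\to\infty}\frac1n\Big|W_n(u)-\sum_{i=1}^n I_iG_i\Big|\le 2B\gamma^{H-d}.
$$

Since $H$ is arbitrary, the second equation of (1) holds with $o(n)$ in place of $O(1)$. The strong law finishes the proof as before. $\square$

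### 3.2 Rate Analysis

The bound on the number of early iterations is deterministic, so it also controls the error after finitely many iterations.

**Corollary 2.** *In the setting of Proposition 1, let $V_n$ be the assessment of the root, and let $m$ and $K$ be as in the proof. For every $n\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
|V_n-v_0(s_0)|\le B\sqrt{\frac{2\log(2/\eta)}{n}}+\frac{2BmK}{n}.
$$

*Proof.* At the root, the $i$th backup equals $G_i$ unless iteration $i$ is early, in which case the two differ by at most $2B$. Hence, surely,

$$
\Big|V_n-\frac1n\sum_{i=1}^nG_i\Big|\le\frac{2BmK}{n}.
$$

Hoeffding's inequality [2] states that the average of $n$ i.i.d. variables in $[-B,B]$ is within $B\sqrt{2\log(2/\eta)/n}$ of its mean with probability at least $1-\eta$. Apply it to the $G_i$, whose mean is $v_0(s_0)$. $\square$

The constant $mK$ can be very large. The factor $K$ is exponential in the horizon, and $m$ is large when states are close together or the radii shrink slowly. The bound therefore says little about small simulation budgets.

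## 4 Closing Discussion

**On the Assumptions** The proof does not use the monotonicity of the radii assumed in [10], the triangle inequality, or any particular rule for breaking ties. Counting conventions are also immaterial. Omitting a node's initial evaluation from its average changes only the $O(1)$ terms in (1), and omitting its creation from its visit count only shifts the index of $\epsilon_k$.

Like the original proof, ours needs distinct states to be at positive distance, and this cannot simply be dropped. Suppose that $h=2$, $\gamma=1$, and a root of reward zero has two equally likely successors at distance zero, with rewards $0$ and $1$. The first successor sampled absorbs every later sample. The assessment then tends to $0$ or $1$, while the value is $1/2$.

**Related Work** The closest work is that of Sokota et al. [10], to whom the algorithm and both consistency statements are due. The threshold $m$ is also theirs. The proof of their Lemma 0 notes that a child selected $m$ times can absorb no other state, and uses this to bound how often a given successor is absorbed. What we add is to count over the whole tree and couple entire iterations with rollouts. This removes the Borel–Cantelli argument, the random times, the reindexing and the induction.

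Both of our devices are standard elsewhere. Drawing the transitions in advance is the random mapping representation of a Markov chain [7, Section 1.2], and Ng and Jordan similarly fix a simulator's randomness for policy search [8]. Counting visits to insufficiently visited states is the pigeonhole argument behind the "known states" of Kearns and Singh [4].

There is also work relating MCTS to classical reinforcement learning. Vodopivec et al. develop a unified view of the two [11], and Wu describes MCTS as every-visit Monte Carlo control [12]. Our comparison is in the same spirit, but it must also account for the distortion caused by merging states.

Finally, several works analyze other tree search algorithms in the control setting. Auger et al. prove consistency for a variant of progressive widening [1], and Hostetler et al. study search with fixed and adaptive state abstractions [3]. Shah et al. give finite-time guarantees for MCTS with polynomial exploration bonuses [9]. Kong and Indelman do so for partially observable problems, using Voronoi partitions of the observation space [6]. In control, the selection policy changes with the estimates, so iterations need not agree with i.i.d. rollouts. Our results, like the guarantee in [10], concern policy evaluation only.

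**Summarizing Remarks** In a finite MRP with a finite horizon, abstraction refining coincides with plain Monte Carlo on all but a bounded number of iterations. Its consistency is therefore a direct consequence of the strong law, and the discounted case follows by truncation.

## References

[1] D. Auger, A. Couëtoux, and O. Teytaud. Continuous upper confidence trees with polynomial exploration – consistency. In *Machine Learning and Knowledge Discovery in Databases*, pages 194–209, 2013.

[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[3] J. Hostetler, A. Fern, and T. Dietterich. Sample-based tree search with fixed and adaptive state abstractions. *Journal of Artificial Intelligence Research*, 60:717–777, 2017.

[4] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

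[5] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *European Conference on Machine Learning*, pages 282–293, 2006.

[6] D. Kong and V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703, 2026.

[7] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[8] A. Y. Ng and M. I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *Uncertainty in Artificial Intelligence*, 2000.

[9] D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.

[10] S. Sokota, C. Ho, Z. Ahmad, and J. Z. Kolter. Monte Carlo tree search with iteratively refining state abstractions. In *Advances in Neural Information Processing Systems 34*, 2021.

[11] T. Vodopivec, S. Samothrakis, and B. Šter. On Monte Carlo tree search and reinforcement learning. *Journal of Artificial Intelligence Research*, 60:881–936, 2017.

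[12] X. Wu. Is Monte Carlo tree search just every-visit Monte Carlo control? arXiv:2608.27985, 2026.
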